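# Improving on Small-Gain Reasoning Is NP-Hard for Stochastic Hybrid Networks with Asynchronous Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional safety analysis combines local barrier certificates through a small-gain condition. When each subsystem jumps on its own clock, this condition ignores how the clocks interact, and it can underestimate the admissible coupling strength by an arbitrarily large factor. We show that, in the worst case, recovering any fixed part of this loss is NP-hard. For every $M>1$ we construct a finite library of scalar, positive, linear subsystems whose networks have bounded degree and small-gain threshold exactly $1$. For every $\delta\in(0,M-1)$, it is NP-hard to distinguish networks that diverge under some admissible jump schedule at strength $1+\delta$ from networks that stay bounded under every schedule up to strength $M$. We also prove an unconditional counterpart for the specification that the subsystems are never all unsafe at once. There are networks of $N$ subsystems that are surely safe up to strength $M$, but for which every sum-of-squares barrier certificate giving a nontrivial guarantee at strength $1+\delta$, over a suitable fixed horizon, has degree $\Omega(N)$. This holds even for monolithic certificates that depend on time and on all jump counters.

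**Keywords:** Stochastic hybrid systems, small-gain reasoning, barrier certificates, asynchronous jumps, hardness of approximation

## 1 Introduction

Barrier certificates bound the probability that a stochastic system becomes unsafe without discretizing its state space (Prajna et al., 2007). For a large network, one usually computes a certificate for each subsystem and combines them through a small-gain condition (Anand et al., 2022; Nejati et al., 2022). Zaker et al. (2024) extend this approach to stochastic hybrid systems in which each subsystem jumps at uncertain times, restricted only by its own dwell-time window. They show that it is much cheaper than a monolithic sum-of-squares (SOS) search.

The saving comes with conservatism. A small-gain argument assumes that every subsystem reads its neighbors at the worst possible moment, whereas the dwell-time windows may make it impossible for all these moments to occur together. Reducing the conservatism of hybrid small-gain theorems is a continuing concern (Dashkovskiy and Feketa, 2017; Mironchenko et al., 2018). This raises a basic question about the compositional approach: *is the loss caused by compositionality, so that a better composition rule or a monolithic computation could avoid it, or must every efficient method suffer it?*

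We show that, in the worst case and unless $\mathsf P=\mathsf{NP}$, every efficient method suffers essentially all of it. Let $g_{\rm sg}$ be the coupling strength allowed by the classical small-gain condition, and let $g^*\ge g_{\rm sg}$ be the exact limit. For every $M>1$ and $\delta\in(0,M-1)$, we prove the following.

1. It is NP-hard to distinguish $g^*\le(1+\delta)g_{\rm sg}$ from $g^*\ge Mg_{\rm sg}$ (Theorem 5.1). At strength $(1+\delta)g_{\rm sg}$, the worst-case safety probability of the hard instances is $0$ in the first case and $1$ in the second.
2. Without any complexity assumption, there are surely safe networks with $g^*\ge Mg_{\rm sg}$ on which monolithic SOS certificates need degree $\Omega(N)$ at strength $(1+\delta)g_{\rm sg}$ (Theorem 6.2).

Both results hold for bounded-degree networks of scalar, positive, linear subsystems, drawn from a finite library that depends only on $M$. As in Zaker et al. (2024), the unsafe set is the product of the local unsafe sets. These are worst-case statements. They use several different dwell-time windows, and they do not exclude improvements for special topologies.

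Small-gain conditions are known to be necessary when the uncertainty is rich enough, for example under arbitrary delays (Chazan and Miranker, 1969) or arbitrary time-varying perturbations (Khammash and Pearson, 1991). Our statement is of a different kind. Under dwell-time windows the condition is far from necessary, yet it marks the limit of efficient verification. This parallels the approximation resistance of constraint satisfaction problems (Håstad, 2001).

The closest complexity results concern the joint spectral radius. Approximating it to arbitrary accuracy is NP-hard (Tsitsiklis and Blondel, 1997). For a fixed number of matrices, as with synchronous jumps and bounded windows, any fixed accuracy is achievable in polynomial time and with SOS certificates of fixed degree (Blondel and Nesterov, 2005; Parrilo and Jadbabaie, 2008). For nonnegative matrices whose rows switch independently and without memory, the problem is solvable in polynomial time (Blondel and Nesterov, 2009). Our networks differ from the latter class only through their counters. Inapproximability is also known for the real structured singular value (Fu, 1997) and for dissipation estimates of quadratic systems (Bhattacharjee, 2026). To our knowledge, no earlier result places an arbitrarily large hardness gap at the small-gain threshold of positive networks.

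Regarding certificate degree, converse theorems show that a finite SOS degree suffices under suitable assumptions (Xue, 2026). Ahmadi and Jungers (2016) show that the required degree is unbounded for switched systems close to instability. In our examples the margin is arbitrarily large, and the degree grows linearly with the network size.

The proofs start from results of Chan (2016) and Tulsiani (2009) on linear constraints. Encoding combinatorial problems by coincidences of periodic events is familiar from real-time scheduling (Leung and Whitehead, 1982), where the periods grow with the instance. Our two uses of expanders follow Papadimitriou and Yannakakis (1991) and Alon et al. (1995). The new ingredient is a fixed set of clocks that can peak together essentially only when their phases form an arithmetic progression. It tests a many-variable constraint with scalar subsystems, and loses nothing against the small-gain bound when the constraint holds.

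## 2 Stochastic Hybrid Systems

### 2.1 Notation

For $y\in\mathbb R^m$, we write $\langle y\rangle=\frac1m\sum_e y_e$ and $\|y\|=(\frac1m\sum_e y_e^2)^{1/2}$, and we use the induced norm for square matrices. The all-ones vector is $\mathbf 1$, and $J$ is the matrix with $Jy=\langle y\rangle\mathbf 1$. Inequalities and minima of vectors are entrywise. The spectral radius is denoted by $\operatorname{spr}$. The distance from $z\in\mathbb R$ to the nearest integer is $|z|_{\mathbb T}$, and $\equiv$ denotes congruence modulo $1$. Elements of $\mathbb Z_p$ are represented by $0,\dots,p-1$ unless stated otherwise.

### 2.2 Preliminaries

Let $p\ge5$ be prime, and let
$$C=\{(b_0+ab_1)_{a=1}^{p}: b_0,b_1\in\mathbb Z_p\}\subset\mathbb Z_p^p$$
be the subgroup of arithmetic progressions. Any two coordinates of a uniform element of $C$ are independent and uniform.

**Definition 2.1.** An *instance* is a finite list of constraints. A constraint $e$ consists of distinct variables $u_1(e),\dots,u_p(e)$ and a shift $c(e)\in\mathbb Z_p^p$. A *labeling* $\ell$ assigns an element of $\mathbb Z_p$ to each variable. It *satisfies* $e$ if
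$$\zeta_e(\ell):=\big(\ell(u_a(e))-c_a(e)\big)_{a=1}^p\in C .$$
The instance is *partite* if its variables are divided into $p$ parts and $u_a(e)$ always lies in part $a$.

We use three known results. The first is the case of the subgroup $C$ in Chan's theorem on pairwise independent subgroups. Weights on constraints are removed by rounding and repetition.

**Theorem 2.2** (Chan, 2016, Theorem 5.4). *For every $\varrho>0$, it is NP-hard to distinguish the following two kinds of partite instances with $m$ constraints:*

1. *some labeling satisfies at least $(1-\varrho)m$ constraints;*
2. *$|\frac1m\sum_e\phi(\zeta_e(\ell))|\le\varrho$ for every labeling $\ell$ and every nontrivial character $\phi$ of $\mathbb Z_p^p$.*

Let $\mathcal J_r$ be the linear span of the real functions of $\ell$ that depend on at most $r$ variables. The next result extends work of Grigoriev (2001) and Schoenebeck (2008). It applies because the dual code of $C$ has distance three.

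**Theorem 2.3** (Tulsiani, 2009; see also Bhaskara et al., 2012). *For every integer $\Lambda\ge1$ there is $\kappa_0>0$ with the following property. Draw $\Lambda n$ independent constraints on $n$ variables, with uniform variable tuples and uniform shifts, and put $r=\lfloor\kappa_0n\rfloor$. With probability tending to one, there is a linear functional $\tilde{\mathbb E}$ on $\mathcal J_{2r}$ such that*
$$\tilde{\mathbb E}[1]=1,\qquad \tilde{\mathbb E}[f^2]\ge0\ \ \forall f\in\mathcal J_r,\qquad \tilde{\mathbb E}[1_{\{e\text{ is violated}\}}]=0\ \ \forall e .$$

**Lemma 2.4** (explicit expanders; see Dinur, 2007, Section 2). *For every $\lambda>0$ there is an integer $d$ such that, for every $m\ge1$, one can construct in polynomial time a $d$-regular multigraph on $m$ vertices whose normalized adjacency matrix $E$ satisfies $\|E-J\|\le\lambda$.*

### 2.3 Interconnected SHS

We use the model of Zaker et al. (2024), with the controllers absorbed into the dynamics. Lower bounds for verification also apply to synthesis, by taking singleton input sets.

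**Definition 2.5.** An interconnected stochastic hybrid system (SHS) consists of subsystems $i=1,\dots,N$ with
$$
\begin{aligned}
\mathsf dx_i&=f_{1i}(x_i,w_i)\,\mathsf dt+\sigma_i(x_i)\,\mathsf d\mathbb W_i+\rho_i(x_i)\,\mathsf d\mathbb P_i, && t\notin\Delta_i,\\
x_i(t)&=f_{2i}\big(x_i(t^-),w_i(t^-),\varsigma_i(t)\big), && t\in\Delta_i .
\end{aligned}
$$
Here $w_i$ collects the states of the in-neighbors of $i$. The Brownian motions $\mathbb W_i$, Poisson processes $\mathbb P_i$ and reset noises $\varsigma_i(t)$ are independent. Solutions are assumed to exist for all times.

The jump times $\Delta_i=\{t_1<t_2<\cdots\}$ lie on a grid $\tau\mathbb N$. With $t_0=0$, every dwell time $t_{k+1}-t_k$ lies in the *window* $[\underline T_i,\overline T_i]$, whose endpoints are positive multiples of $\tau$. Any such tuple $\Delta=(\Delta_1,\dots,\Delta_N)$ is a *schedule*. The network is *safe* if its state avoids $X_u=\prod_iX_{u_i}$.

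### 2.4 Relay Networks

Our lower bounds need only a small subclass.

**Definition 2.6.** A *relay network* with coupling strength $g\ge0$ has scalar subsystems
$$
\dot x_i=\alpha_ix_i\quad(t\notin\Delta_i),\qquad
x_i(t)=\psi_i\big(g\,\bar w_i(t^-)+\varsigma_i(t)\big)\quad(t\in\Delta_i),\tag{2.1}
$$
with $x_i(0)=0$ and $X_{u_i}=[\beta,\infty)$. Here $\bar w_i$ is the average of the states in a nonempty list of in-neighbors, with repetitions allowed. The noise $\varsigma_i(t)$ is uniform on $[1,2]$, and $\psi_i=e^{-\alpha_i\overline T_i}$. Each relay is either *holding*, with $\alpha_i=0$, or *growing*, with $\alpha_i=(\ln2)/\tau$.

A *library* specifies $\tau$, finitely many pairs of a rate $\alpha_i$ and a window, and a bound on in- and out-degrees.

Thus a holding relay stores its last input. A growing relay returns its last input multiplied by $2^{-(\overline T_i-s)/\tau}$, where $s$ is the time since it jumped.

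## 3 Local Barrier Certificates and Coupling Margins

This section defines the two thresholds that we compare. Its two propositions are standard.

**Definition 3.1.** Nonnegative $C^2$ functions $\mathcal B_i(x_i)$ are *local barrier certificates* at strength $g$ if $\mathcal B_i\le\mu_i$ initially, $\mathcal B_i\ge\beta_i>0$ on $X_{u_i}$, and
$$
\begin{aligned}
\mathcal L\mathcal B_i&\le-\gamma_{1i}\mathcal B_i+g\textstyle\sum_j\psi_{1ij}\mathcal B_j+\eta_{1i},\\
\mathbb E\big[\mathcal B_i(f_{2i})\mid x_i,w_i\big]&\le\gamma_{2i}\mathcal B_i+g\textstyle\sum_j\psi_{2ij}\mathcal B_j+\eta_{2i}.
\end{aligned}
$$
Here $\mathcal L$ is the generator of the flow, all constants except possibly $\gamma_{1i}$ are nonnegative, and $\gamma_{2i}e^{-\gamma_{1i}T}<1$ for all $T$ in the window of $i$.

Certificates satisfying the conditions of Zaker et al. (2024, Section 5) have this form, with $g\psi_{kij}=\bar\varphi_{k_i}/\bar\kappa_j$ in their notation. The constants define the *comparison network*
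$$
\begin{aligned}
\dot v_i&=-\gamma_{1i}v_i+g\textstyle\sum_j\psi_{1ij}v_j+\eta_{1i}, && t\notin\Delta_i,\\
v_i(t)&=\gamma_{2i}v_i(t^-)+g\textstyle\sum_j\psi_{2ij}v_j(t^-)+\eta_{2i}, && t\in\Delta_i,
\end{aligned}\tag{3.1}
$$
with $v_i(0)=\mu_i$.

**Proposition 3.2.** *For every fixed schedule, $\mathbb E\,\mathcal B_i(x_i(t))\le v_i(t)$. Hence $\Pr\{x_i(t)\in X_{u_i}\}\le v_i(t)/\beta_i$.*

**Proof.** The flow matrix $F$ of (3.1) is Metzler, so $e^{Fs}\ge0$ for $s\ge0$. Between grid instants, every component of
$$s\mapsto e^{F(t-s)}\mathcal B(x(s))+\int_s^te^{F(t-r)}\eta_1\,\mathsf dr$$
is a nonnegative local supermartingale by Itô's formula. This propagates the bound along flows, and Fatou's lemma extends it to left limits. The jump inequality propagates it across jumps. ∎

The comparison network is itself an SHS with certificates $\mathcal B_i=v_i$. It therefore gives the best bound on $\mathbb E\,\mathcal B_i$ that the constants and windows imply.

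**Definition 3.3.** The *exact margin* $g^*$ is the supremum of those $g$ for which $v$ is bounded uniformly over times and schedules. Let $\Gamma_{ij}$ be the supremum, over times and admissible $\Delta_i$, of the scalar solution of
$$\dot z=-\gamma_{1i}z+\psi_{1ij},\qquad z(t)=\gamma_{2i}z(t^-)+\psi_{2ij}\ \ (t\in\Delta_i),\qquad z(0)=0 .$$
The *small-gain margin* is $g_{\rm sg}=1/\operatorname{spr}(\Gamma)$.

The gain $\Gamma_{ij}$ makes full use of the window of subsystem $i$. The following is the classical small-gain theorem (cf. Dashkovskiy et al., 2007).

**Proposition 3.4.** *$g_{\rm sg}\le g^*$.*

**Proof.** Let $b_i$ be the supremum of $v_i$ over times and schedules when $g=0$. The dwell-time condition in Definition 3.1 makes $b$ and $\Gamma$ finite. By linearity and positivity, $V_i=\sup_{s\le t}v_i(s)$ satisfies $V\le g\Gamma V+b$. If $g<g_{\rm sg}$, then $V\le(I-g\Gamma)^{-1}b$ for every $t$ and every schedule. ∎

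A relay network has the certificates $\mathcal B_i=x_i$ on $[0,\infty)$, and its comparison network is (2.1) with the noise fixed at $3/2$. Since $\psi_ie^{\alpha_i\overline T_i}=1$, its matrix $\Gamma$ is the row-stochastic matrix of averaging weights. Hence
$$g_{\rm sg}=1\quad\text{for every relay network.}$$
For $g<1$, induction over the jumps gives $x_i\le2/(1-g)$ surely. Every relay network is then safe whenever $\beta>2/(1-g)$.

## 4 Construction of Hard Networks

We now turn an instance into a relay network. Throughout this section, $B=16p^2$, and $d$ is given by Lemma 2.4 for $\lambda=p^{-3}$.

### 4.1 Coincidences of Clocks

For $\zeta\in\mathbb Z_p^p$, define
$$
\mathsf H(\zeta)=\max_{s\in[0,1)}\ \frac1p\,\#\Big\{a\in\{1,\dots,p\}:\Big|(B+a)s-\frac{\zeta_a}p\Big|_{\mathbb T}\le\frac1p\Big\}.
$$
This is the largest fraction of $p$ clocks, with frequencies $B+a$ and phases $\zeta_a/p$, that nearly tick together. Let $\bar{\mathsf H}$ be its mean over uniform $\zeta$.

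**Lemma 4.1.** *$\bar{\mathsf H}\le5/p+\sqrt{\ln(16p^3)/(2p)}$.*

**Proof.** Rounding $s$ to the nearest multiple of $1/(pB)$ changes each $(B+a)s$ by at most $1/p$. It thus suffices to consider $pB=16p^3$ values of $s$, with tolerance $2/p$. For each value, the $p$ indicators are independent and have means at most $5/p$. By Hoeffding's lemma, their centered average is sub-Gaussian with variance proxy $1/(4p)$. The expected maximum of $16p^3$ such variables is at most $\sqrt{\ln(16p^3)/(2p)}$. ∎

The *coherence* of an instance with $m$ constraints is $\max_\ell\frac1m\sum_e\mathsf H(\zeta_e(\ell))$.

**Lemma 4.2.** *A partite instance with $m_0$ constraints can be transformed in polynomial time into a partite instance with $pm_0$ variables and $d^pm_0$ constraints such that:*

1. *every variable occurs in exactly $d^p$ constraints;*
2. *every new variable is a copy of an old one, and identifying the copies turns the new list into $d^p$ repetitions of the old list;*
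3. *the coherence increases by at most $1/p$.*

**Proof.** Introduce a copy $(e,a)$ of $u_a(e)$ for each $e$ and $a$. Place a $d$-regular expander on the copies of each old variable. Replace $e$ by $d^p$ constraints with shift $c(e)$, one for each way of choosing a neighbor of $(e,a)$ for every $a$. Properties 1 and 2 follow.

Fix a labeling of the copies. Let $\pi_u$ be the label distribution among the copies of $u$, and $\pi_{e,a}$ the distribution among the neighbors of $(e,a)$. Apply $\|E-J\|\le\lambda$ to the indicator of each label and sum over labels. This shows that
$$\sum_{b\in\mathbb Z_p}\big(\pi_{e,a}(b)-\pi_u(b)\big)^2$$
has average at most $\lambda^2$ over the copies $(e,a)$ of $u$. By Cauchy–Schwarz, the total variation distance between $\pi_{e,a}$ and $\pi_u$ has average at most $\lambda\sqrt p/2$.

Consequently, the distance between $\bigotimes_a\pi_{e,a}$ and $\bigotimes_a\pi_{u_a(e)}$ has average at most $\lambda p^{3/2}/2\le1/p$ over $e$. The first product is the law of the labels in a random replacement of $e$. The second is the law of the labels in $e$ when the old variables are labeled independently according to the $\pi_u$. Since $0\le\mathsf H\le1$, property 3 follows. ∎

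We call a partite instance with property 1 *regular*.

### 4.2 Clocks and Interconnection

Fix $M>1$. By Lemma 4.1, we can choose $p$ such that
$$\epsilon:=\bar{\mathsf H}+3/p\quad\text{satisfies}\quad M^5(\sqrt\epsilon+\lambda)\le\tfrac12 .\tag{4.1}$$
For $a=1,\dots,p$ and $c\in\mathbb Z_p^p$, put
$$
\omega_a=B+a+B^{-a},\qquad T_a=\frac1{\omega_a},\qquad T_0=\frac{p+2}{B^2},
$$
$$
n_c=\sum_{a=1}^p\frac{c_a}pB^a,\qquad P_c=2B^p-1-n_c,\qquad Q=(2B^p)! .
$$
We have $B<\omega_a\le2B$. The integer $n_c\in[0,B^p)$ has base-$B$ digits $c_aB/p$. The integer $Q$ exceeds $2B^p+2$ and is a multiple of $B^p$ and of every $P_c$.

The detuning $B^{-a}$ makes every shift $c$ appear at a known time. Indeed, if $n-n_c$ is a multiple of $B^p$ and $s\in[0,1)$, then
$$
\omega_a(n+s)\equiv\frac{c_a}p+(B+a)s+\xi\quad\text{for some }\xi\in[0,2/B).\tag{4.2}
$$
To see this, expand $B^{-a}n_c$. The digits above the $a$-th contribute integers, the $a$-th contributes $c_a/p$, and the lower digits contribute less than $1/B$. The remaining term $B^{-a}s$ is also less than $1/B$.

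Choose $\tau$ so that the rational numbers $1/(pB)$, $T_0$ and $T_1/p,\dots,T_p/p$ are integer multiples of $\tau$, and so small that
$$2^{-T_0/\tau}\le\frac1p,\qquad 8B^2Q\tau\le\frac1{8p}.\tag{4.3}$$
Then $1/\tau$ is an integer, and $T_0<1/(4B)\le T_a-\tau$ for $a=1,\dots,p$.

**Definition 4.3.** Given a regular instance with $m$ constraints, fix a $d$-regular expander on its constraints, with matrix $E$. The associated relay network has the following five layers. Ramps are growing relays, and all other relays are holding.

| Layer | One for each | Window | In-neighbors |
|---|---|---|---|
| ramp | variable $u$ in part $a$ | $[T_a-\tau,\,T_a]$ | registers of the constraints containing $u$ |
| stretcher | variable $u$ | $[\tau,\,T_0]$ | ramp of $u$ |
| detector | constraint $e$ | $[\tau,\,1]$ | stretchers of $u_1(e),\dots,u_p(e)$ |
| gate | constraint $e$ | $[P_{c(e)},\,P_{c(e)}]$ | detector of $e$ |
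| register | constraint $e$ | $[Q,\,Q]$ | gates of the $d$ neighbors of $e$ |

All these networks belong to one library $\mathscr L_M$, which depends only on $M$.

The phase of a ramp plays the role of a label. A stretcher can hold the peak of its ramp for a short time. A detector can wait for a moment when its stretchers are high together. The gate restricts this moment to the interval in which the shift $c(e)$ appears.

Let $y(k)\in\mathbb R^m$ be the vector of gate states at time $(kQ)^-$, and let $h(k)$ be the vector of register states during *round $k$*, the interval $[kQ,(k+1)Q)$. Set $y(0)=h(0)=h(-1)=0$. For $k\ge1$,
$$gEy(k)+\mathbf 1\le h(k)\le gEy(k)+2\cdot\mathbf 1.\tag{4.4}$$

Let $(Rh)_u$ be the average of $h_e$ over the constraints containing $u$, and put $(\bar Ah)_e=\frac1p\sum_a(Rh)_{u_a(e)}$. By regularity, $R$ preserves means and $\bar A$ is symmetric and stochastic. To each subsystem $i$ associate a row vector $L_i$: its row of $R$ for a ramp or stretcher, of $\bar A$ for a detector or gate, and of $I$ for a register. Finally, put $\psi_*=2^{-1/\tau}$.

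Fix a schedule, a round $k$ and a constraint $e$ with shift $c$. Put $n=(k+1)Q-2B^p+n_c$. The last jump of gate $e$ before $(k+1)Q$ occurs at $n+1$. Going backward, define:

- $t_e\in[n,n+1)$, the last jump of detector $e$ strictly before $n+1$;
- $t'_{e,a}\in[t_e-T_0,t_e)$, the last jump of the stretcher of $u_a(e)$ strictly before $t_e$;
- $t''_{e,a}\in[t'_{e,a}-T_a,t'_{e,a})$, the last jump of the ramp of $u_a(e)$ strictly before $t'_{e,a}$.

All these times lie in $(kQ,(k+1)Q)$. The fraction of its peak that the ramp passes on is
$$\theta_{e,a}(k)=2^{-(T_a-t'_{e,a}+t''_{e,a})/\tau}\in[\psi_*,1].$$

**Lemma 4.4.** *Define $(A_kh)_e=\frac1p\sum_a\theta_{e,a}(k)(Rh)_{u_a(e)}$. For every schedule and all noise values in $[1,2]$,*
$$y(k+1)=g^5A_kEy(k)+b_k,\qquad \psi_*\bar A\le A_k\le\bar A,\qquad b_k\ge\mathbf 1.\tag{4.5}$$
*If $g\le M$, then $b_k\le10M^4\mathbf 1$, and during round $k$,*
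$$x_i(t)\le M^4L_i\big(h(k-1)+h(k)\big)+8M^3.\tag{4.6}$$
*If $g\ge1$ and $k\ge2$, then during round $k$,*
$$x_i(t)\ge\psi_*L_iE\min\{y(k-1),y(k)\}.\tag{4.7}$$

**Proof.** Each ramp reads $h(k)$ at time $t''_{e,a}$. Composing (2.1) through the register, ramp, stretcher, detector and gate gives (4.5). The five layers contribute noise terms of size at most $2g^j$, for $j=0,\dots,4$. All are nonnegative, and that of the gate is at least $1$.

More generally, the state of any subsystem is obtained, through at most four relays, from register values at most $2B^p+2<Q$ time units old. During round $k$, these are entries of $h(k-1)$ or $h(k)$. Each relay multiplies its average input by at most $g$ and adds at most $2$, which gives (4.6). The bound also covers relays that have not yet jumped, since their states are zero. For $g\ge1$, only the ramp can attenuate its input, and it does so by a factor no smaller than $\psi_*$. With (4.4), this gives (4.7). ∎

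### 4.3 From Schedules to Labelings and Back

We first show that low coherence makes the network contract under every schedule.

**Lemma 4.5.** *Suppose the regular instance has coherence at most $\bar{\mathsf H}+2/p$. Then, for every $g\le M$, every schedule and all noise values in $[1,2]$,*
$$\langle x(t)\rangle\le52M^9\qquad\forall t\ge0 .$$

**Proof.** Fix a round $k$ and a variable $u$ in part $a$. Between consecutive jumps of its ramp, $\omega_at$ changes modulo $1$ by $0$ or $-\omega_a\tau$. The round contains at most $4BQ$ complete dwell intervals. By (4.3), the total change is at most $1/(8p)$. Rounding the phase at the first jump of the round therefore gives a label $\ell(u)$ with
$$\big|\omega_at-\ell(u)/p\big|_{\mathbb T}\le\tfrac5{8p}\tag{4.8}$$
at every jump $t$ of this ramp in the round.

Suppose $\theta_{e,a}(k)>1/p$. By (4.3), $0\le T_a-t'_{e,a}+t''_{e,a}<T_0$. Since also $0<t_e-t'_{e,a}\le T_0$, we have $|t_e-t''_{e,a}-T_a|\le T_0$. Hence
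$$\big|\omega_at_e-\omega_at''_{e,a}\big|_{\mathbb T}\le2BT_0\le\tfrac1{4p}.$$
Write $t_e=n+s$. Combining this bound with (4.2) and (4.8) gives
$$\Big|(B+a)s-\frac{\zeta_e(\ell)_a}p\Big|_{\mathbb T}\le\frac5{8p}+\frac1{4p}+\frac2B\le\frac1p .$$
The number $s$ does not depend on $a$. Therefore
$$(A_k\mathbf 1)_e=\frac1p\sum_a\theta_{e,a}(k)\le\mathsf H(\zeta_e(\ell))+\frac1p .$$

Averaging over $e$ gives $\langle A_k\mathbf 1\rangle\le\epsilon$. The entries of $A_k\mathbf 1$ lie in $[0,1]$, so $\|A_k\mathbf 1\|\le\sqrt\epsilon$. Moreover, $0\le A_k\le\bar A$ implies $\|A_k\|\le1$. Thus
$$\|A_kE\|\le\|A_kJ\|+\|A_k(E-J)\|\le\sqrt\epsilon+\lambda .$$
By (4.1) and (4.5), $\|y(k+1)\|\le\frac12\|y(k)\|+10M^4$. It follows that $\|y(k)\|\le20M^4$ and, by (4.4), $\langle h(k)\rangle\le22M^5$ for all $k$. Averaging (4.6) over any one layer gives at most $44M^9+8M^3\le52M^9$. ∎

Conversely, a satisfied constraint can be made to attain the small-gain bound exactly.

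**Lemma 4.6.** *Every labeling $\ell$ determines a schedule $\Delta(\ell)$ such that:*

1. *the jump times of each subsystem depend on the labels of a fixed set of at most $p$ variables;*
2. *if $\ell$ satisfies $e$, then $\theta_{e,a}(k)=1$ for all $a$ and all $k\ge k_0:=1/\tau$.*

**Proof.** Gates and registers have no choice. The other relays jump as follows.

*Ramps.* The ramp of a variable $u$ in part $a$ first uses the dwell time $T_a-\tau$ exactly $(1-\ell(u)/p)T_a/\tau$ times, and then uses $T_a$ forever. The first stage ends before time $1/\tau$. Afterward, the ramp jumps exactly when $\omega_at\equiv\ell(u)/p$.

*Stretchers.* A stretcher jumps at every grid instant outside the open intervals $(t,t+T_0)$, where $t$ ranges over the jumps of its ramp. This is admissible. Since $T_0<T_a-\tau$, the stretcher jumps whenever its ramp does.

*Detectors.* If $e$ is violated, its detector jumps at every grid instant. Otherwise, write $\zeta_e(\ell)_a=b_0+ab_1$ in $\mathbb Z_p$, with $b_0\in\{1,\dots,p\}$ and $b_1\in\{0,\dots,p-1\}$. Put
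$$s=\frac{b_1}p+\frac{b_0}{pB}\in(0,1),$$
which is a multiple of $\tau$. In each round, the detector jumps at every grid instant outside $(n+s,n+1)$. Hence $t_e=n+s$.

Property 1 is clear. For property 2, note that $p$ divides $B$, so
$$(B+a)s\equiv\frac{b_0+ab_1}p+\frac{ab_0}{pB}.$$
By (4.2), $\omega_at_e\equiv\ell(u_a(e))/p+\xi'$ with $0<\xi'<(p+2)/B$. For $k\ge k_0$, the ramp therefore jumps at $t_e-\xi'/\omega_a\in(t_e-T_0,t_e)$, after a full dwell time $T_a$. Its stretcher jumps at the same instant and does not jump again before $t_e$. Thus $t'_{e,a}-t''_{e,a}=T_a$. ∎

## 5 Hardness Beyond the Small-Gain Margin

We can now prove the main result. Recall that $g_{\rm sg}=1$ for every network over $\mathscr L_M$.

**Theorem 5.1.** *Let $M>1$ and $\delta\in(0,M-1)$. It is NP-hard to distinguish the following two kinds of relay networks over $\mathscr L_M$.*

- **(a)** *There is a schedule under which $\min_ix_i(t)\to\infty$ for every $g\ge1+\delta$ and all noise values in $[1,2]$. In particular, $g^*\le1+\delta$.*
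- **(b)** *For every $g\le M$, every schedule and all noise values in $[1,2]$, one has $\sup_t\langle x(t)\rangle\le52M^9$. In particular, $g^*\ge M$, and the network is surely safe at these strengths whenever $\beta>52M^9$.*

*For fixed $\beta$, the networks of kind* (a) *produced by the reduction reach $X_u$ within time $O(\log N)$.*

**Proof.** Choose $0<\varrho\le p^{-p-1}$ so small that
$$(1+\delta)^5\big(1-\tfrac32\sqrt\varrho\big)>1 .\tag{5.1}$$
Take an instance from Theorem 2.2, regularize it by Lemma 4.2, and build the network of Definition 4.3. This takes polynomial time.

Suppose the instance is of the second kind in Theorem 2.2. The function $\mathsf H$ has $p^p$ Fourier coefficients, each of modulus at most $1$, and its constant coefficient is $\bar{\mathsf H}$. Hence the coherence is at most $\bar{\mathsf H}+p^p\varrho\le\bar{\mathsf H}+1/p$. After regularization it is at most $\bar{\mathsf H}+2/p$, and Lemma 4.5 gives (b).

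Now suppose the instance is of the first kind. By Lemma 4.2, some labeling $\ell$ of the regular instance satisfies at least a fraction $1-\varrho$ of its constraints. Let $S$ be the diagonal matrix indicating the satisfied constraints, and put $W=\bar AE$. The matrix $W$ is doubly stochastic, and $\|W-J\|\le\lambda\le1/4$. Under $\Delta(\ell)$, Lemmas 4.4 and 4.6 give
$$y(k_0)\ge\mathbf 1,\qquad y(k+1)\ge g^5SWy(k)\quad(k\ge k_0).\tag{5.2}$$

Let $z\ge0$ satisfy $\|z\|\le2\langle z\rangle$. Then
$$\|Wz\|\le\langle z\rangle+\tfrac14\|z\|\le\tfrac32\langle z\rangle .$$
By Cauchy–Schwarz and $\varrho\le1/36$,
$$\langle SWz\rangle\ge\langle z\rangle-\sqrt\varrho\,\|Wz\|\ge\big(1-\tfrac32\sqrt\varrho\big)\langle z\rangle\ge\tfrac34\langle z\rangle .$$
It follows that $\|SWz\|\le\frac32\langle z\rangle\le2\langle SWz\rangle$, so the estimate can be iterated from $z=\mathbf 1$. We obtain
$$\langle y(k_0+j)\rangle\ge\big[g^5\big(1-\tfrac32\sqrt\varrho\big)\big]^j,$$
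which grows geometrically by (5.1).

It remains to pass from the mean to every subsystem. Put $j_0=\lceil\log_4(2m)\rceil$. Every entry of $W^{j_0}$ is at least $1/m-4^{-j_0}\ge1/(2m)$. Since (4.5) gives $y(k+1)\ge\psi_*Wy(k)$, we have
$$\min_ey_e(k+j_0)\ge\tfrac12\psi_*^{j_0}\langle y(k)\rangle .$$
With (4.7), this proves (a). Since $j_0=O(\log N)$, all states exceed any fixed $\beta$ after $O(\log N)$ rounds.

The statements about $g^*$ follow by fixing the noise at $3/2$. ∎

**Corollary 5.2.** *Let $M>1$, $\delta\in(0,M-1)$ and $\beta>52M^9$.*

1. *Suppose a polynomial-time algorithm returns a number $\hat g\le g^*$ for every network over $\mathscr L_M$. Unless $\mathsf P=\mathsf{NP}$, infinitely many of these networks satisfy*
$$\hat g\le(1+\delta)\,g_{\rm sg}\qquad\text{and}\qquad g^*\ge M\,g_{\rm sg}.$$
2. *Suppose a polynomial-time verifier accepts a network with a certificate only if, at strength $1+\delta$, the network is safe for all time with positive probability under every schedule. Unless $\mathsf{NP}=\mathsf{coNP}$, the networks of kind* (b) *do not all have accepted certificates of polynomial length.*

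**Proof.** If the first conclusion failed, comparing $\hat g$ with $1+\delta$ would distinguish (a) from (b), with finitely many exceptions. In the second statement, no network of kind (a) has an accepted certificate. Short certificates for kind (b) would thus give short proofs of nonmembership for an NP-complete language. ∎

**Remark 5.3.** The corollary places no restriction on the form of the method. It covers composition rules based on local certificates, as well as monolithic methods with access to the full dynamics. It also holds when a single unsafe subsystem counts as a failure, provided $\beta>52M^9N$. Indeed, in case (b) every state is at most $52M^9N$.

**Remark 5.4.** Two features of the theorem are unavoidable for relay networks. First, the library must depend on $M$. If $g\min_i\psi_i>1$, then (2.1) forces the smallest state to diverge, so $g^*\le1/\min_i\psi_i$. Second, the jump times must be uncertain, unless $\mathsf P=\mathsf{NP}$. If every window of a fixed library is a single point, the network is periodic with a period independent of $N$. Boundedness is then decided by the spectral radius of one nonnegative matrix.

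## 6 Computation of Monolithic Barrier Certificates

For SOS optimization, no complexity assumption is needed. We first write a relay network as a polynomial system on the time grid.

Put $\varepsilon_{1i}=\underline T_i/\tau$ and $\varepsilon_{2i}=\overline T_i/\tau$. Encode the counter of subsystem $i$ by indicators $\vartheta_{i,j}$, for $0\le j<\varepsilon_{2i}$. Let $\chi_i\in\{0,1\}$ indicate a jump at the next grid instant. The augmented state $z=(x,\vartheta)$ starts from $z_0$, where all states and counters are zero. It evolves by the polynomial map $z'=\mathbb F(z,\chi,\varsigma)$ given by
$$
x_i'=(1-\chi_i)e^{\alpha_i\tau}x_i+\chi_i\psi_i\Big(g\sum_j\Gamma_{ij}e^{\alpha_j\tau}x_j+\varsigma_i\Big),
$$
$$
\vartheta'_{i,0}=\chi_i,\qquad\vartheta'_{i,j+1}=(1-\chi_i)\vartheta_{i,j}.
$$

The *admissibility equations* state that the indicators are Boolean and that
$$\sum_j\vartheta_{i,j}=1,\qquad\chi_i\vartheta_{i,j}=0\ \ (j+1<\varepsilon_{1i}),\qquad(1-\chi_i)\vartheta_{i,\varepsilon_{2i}-1}=0 .$$
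The *domain inequalities* are $x_i\ge0$ and $\bar x-x_i\ge0$, where $\bar x$ is any bound valid for all executions over the horizon.

An *SOS proof of degree $\mathsf D$* that $f\ge0$ writes $f$ as a sum of terms of degree at most $\mathsf D$. Each term is either a polynomial multiple of an admissibility equation, or has the form $q^2\pi$. Here $q$ is a polynomial and $\pi$ is a possibly empty product of the given inequalities.

**Definition 6.1.** A *monolithic SOS certificate* of degree $\mathsf D$ for a horizon of $\mathcal T$ steps consists of polynomials $\mathcal B_0(z),\dots,\mathcal B_{\mathcal T}(z)$ of degree at most $\mathsf D$, with $\mathcal B_0(z_0)<1$, and SOS proofs of degree $\mathsf D$ of
$$\mathcal B_k(z)-\mathbb E_\varsigma\,\mathcal B_{k+1}(\mathbb F(z,\chi,\varsigma))\ge0\quad(0\le k<\mathcal T),\tag{6.1}$$
$$\mathcal B_{\mathcal T}(z)-1\ge0 .\tag{6.2}$$
The proof of (6.2) may also use the unsafe-set inequalities $x_i-\beta\ge0$.

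This asks for very little: it certifies only that the final state is unsafe with probability less than one. It includes the usual time-invariant conditions. Suppose $\mathcal B(z_0)\le\mu$, and there are SOS proofs that $\mathcal B\ge\hat\beta>\mu$ on $X_u$ and that $\mathbb E\,\mathcal B(z')\le\gamma\mathcal B(z)+\eta$. Then
$$\mathcal B_k=\Big(\gamma^{\mathcal T-k}\mathcal B+\eta\sum_{0\le j<\mathcal T-k}\gamma^j\Big)\Big/\hat\beta$$
satisfies (6.1) and (6.2). Moreover, $\mathcal B_0(z_0)<1$ whenever the finite-horizon failure bound used by Zaker et al. (2024) is less than one.

**Theorem 6.2.** *Let $M>1$, $g\in(1,M]$ and $\beta>52M^9$. There are a horizon $\mathcal T$, a constant $\kappa>0$, and arbitrarily large networks over $\mathscr L_M$ of kind* (b) *for which every monolithic SOS certificate at strength $g$ and horizon $\mathcal T$ has degree at least $\kappa N$.*

**Proof.** *The networks.* Draw an instance as in Theorem 2.3, with $\Lambda=p^4$. Make it partite by taking $p$ copies of the variable set and using copy $a$ in position $a$. For any fixed labeling of the $pn$ copies, the vectors $\zeta_e$ are independent and uniform. By Hoeffding's inequality and a union bound, the coherence exceeds $\bar{\mathsf H}+1/p$ with probability at most
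$$p^{pn}e^{-2\Lambda n/p^2}\to0 .$$
For every large $n$, we can therefore fix an instance that has coherence at most $\bar{\mathsf H}+1/p$ and admits $\tilde{\mathbb E}$. Regularize it and build the network. It has $N=\Theta(n)$ subsystems and is of kind (b) by Lemma 4.5.

*Locality.* A labeling $\ell$ of the original $n$ variables labels all their copies, and so determines a schedule $\Delta(\ell)$. Index the noise by subsystems and grid instants, and fix its values. Let $z_k(\ell)$ and $\chi_k(\ell)$ be the resulting execution. It satisfies the admissibility equations and the domain inequalities for every $\ell$.

Choose $k_1>k_0$ with $\psi_*g^{5(k_1-1-k_0)}\ge\beta$, and put $\mathcal T=k_1Q/\tau$. Inequality (5.2) holds for every labeling, with $S$ indicating the constraints that it satisfies. By induction, $y_e(k)\ge g^{5(k-k_0)}$ whenever all constraints reachable from $e$ in at most $k-k_0$ steps of $W$ are satisfied. By (4.7), each subsystem $i$ therefore has a set $\mathcal E_i$ of original constraints such that
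$$\ell\text{ satisfies }\mathcal E_i\quad\Longrightarrow\quad x_i(\mathcal T\tau)\ge\beta .\tag{6.3}$$

The degrees and the horizon are bounded independently of $N$, so the sets $\mathcal E_i$ have bounded size. By Lemma 4.6, there is also a constant $K\ge p$ with the following property. For each $i$, a fixed set of at most $K$ labels determines both the execution of subsystem $i$ up to step $\mathcal T$ and the satisfaction of $\mathcal E_i$.

*The contradiction.* Suppose there is a certificate of degree $\mathsf D$ with $K\mathsf D\le r$. Substitute the execution into its SOS proofs. Every term becomes an element of $\mathcal J_r$, and the multiples of admissibility equations vanish identically.

In a proof of (6.1), each product $\pi$ becomes a nonnegative function of at most $K\deg\pi$ labels. Hence $q\sqrt\pi\in\mathcal J_r$, and
$$\tilde{\mathbb E}[q^2\pi]=\tilde{\mathbb E}\big[(q\sqrt\pi)^2\big]\ge0 .$$
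Averaging over the noise commutes with the linear functional $\tilde{\mathbb E}$. Thus $\mathbb E\,\tilde{\mathbb E}[\mathcal B_k(z_k)]$ is nonincreasing in $k$.

For a term $q^2\pi$ in the proof of (6.2), let $I(\ell)$ indicate that $\ell$ satisfies $\mathcal E_i$ for every subsystem $i$ occurring in $\pi$. By (6.3), $\pi I\ge0$, so $\tilde{\mathbb E}[q^2\pi I]\ge0$ as before. Splitting according to the first violated constraint writes $q^2\pi(1-I)$ as a sum of terms $f\,1_{\{e\text{ is violated}\}}$ with $f\in\mathcal J_r$. Each has zero value under $\tilde{\mathbb E}$, because Cauchy–Schwarz gives
$$\tilde{\mathbb E}\big[f\,1_{\{e\text{ is violated}\}}\big]^2\le\tilde{\mathbb E}[f^2]\;\tilde{\mathbb E}\big[1_{\{e\text{ is violated}\}}\big]=0 .$$
Hence $\tilde{\mathbb E}[\mathcal B_{\mathcal T}(z_{\mathcal T})]\ge1$ for all noise values. We conclude that
$$1>\mathcal B_0(z_0)\ge\mathbb E\,\tilde{\mathbb E}[\mathcal B_{\mathcal T}(z_{\mathcal T})]\ge1,$$
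a contradiction. Therefore $\mathsf D>r/K=\Omega(N)$. ∎

**Remark 6.3.** Certificates of some finite degree do exist for these networks. The worst-case expected value of $\langle x(\mathcal T\tau)\rangle/\beta$, given the state at step $k$, is continuous in $x$. It satisfies (6.1) and (6.2), and it is less than one at $z_0$. Adding a small slack that decreases in $k$, approximating by polynomials, and applying the theorem of Schmüdgen (1991) gives a certificate. The obstruction in Theorem 6.2 is the size of the degree: a full polynomial template of degree $\kappa N$ has exponentially many coefficients.

## 7 Case Study

Three small relay networks show how timing affects the exact margin. Let $\tau=1$ and let $q\ge2$ be an integer. In each case $g_{\rm sg}=1$, and we fix the noise at $3/2$.

### 7.1 Ring with Fixed Jump Times

A ramp with window $[2q,2q]$ feeds a gate with window $[q,q]$. The gate feeds a register with window $[2q,2q]$, which feeds the ramp. The register always receives a sample taken halfway through a dwell interval of the ramp. Its successive values therefore eventually satisfy
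$$h(k)=2^{-q}g^3h(k-2)+\text{const},$$
so $g^*=2^{q/3}$. The small-gain condition is conservative by a factor exponential in $q$.

### 7.2 Ring with One Uncertain Dwell Time

Widen the window of the ramp to $[2q-1,2q]$. After $q$ short dwell times, the ramp can jump at the odd multiples of $q$ forever. The register then always receives its peak, so $g^*=1$. One step of timing uncertainty removes the entire additional margin.

### 7.3 Two Competing Gates

Keep the wider window, add a second gate with window $[2q,2q]$ that reads the ramp, and let the register average both gates. The two samples it receives are taken $q$ time units apart. Under any schedule, at least one is taken at most $q$ units after the preceding jump of the ramp. The loop gain is therefore at most $g^3(1+2^{-q})/2$, with equality when the ramp always uses the dwell time $2q$. Hence
$$g^*=\Big(\frac2{1+2^{-q}}\Big)^{1/3}.$$
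Here some additional margin survives the uncertainty, because one phase cannot serve both gates. Theorem 5.1 shows that detecting such conflicts in a large network is NP-hard, even when they raise the margin by a factor of $M$.

## 8 Conclusion

For stochastic hybrid networks with asynchronous, uncertain jump times, the small-gain threshold is the worst-case limit of efficient verification unless $\mathsf P=\mathsf{NP}$. Below it, local reasoning gives bounds that are uniform in time. Exceeding it by any fixed factor is NP-hard, even under the promise of an arbitrarily large exact margin, and can require monolithic SOS certificates of degree linear in the network size. Guaranteed improvements must therefore rely on additional structure. Our libraries have large constants and several different periods. It remains open whether the same conclusion holds when all subsystems share one dwell-time window.
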